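# Limits of Automated Consensus Verification for Polynomially Coupled Multi-Agent Systems under Jointly Connected Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study single-integrator agents that track a constant leader through a polynomial coupling function over undirected, jointly connected switching graphs. A recent sum-of-squares method certifies consensus for all network sizes and leader states at once. We prove three limits on such certificates. First, the first-order criterion of that method holds with a polynomial of some degree only if it holds with a quadratic one. Second, among classes of couplings defined by dimension and degree, consensus in all networks guarantees a radially unbounded common polynomial Lyapunov function exactly in the scalar, affine and planar quadratic classes. Third, we construct a family of integer polynomial couplings, of fixed large dimension and degree and with stable linearization everywhere, for which the size of the smallest failing network has no computable bound. Consensus for all network sizes and leader states is undecidable on this family, and every sound verification algorithm misses infinitely many members that have this property.

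**Index Terms**—Consensus verification, multi-agent systems, polynomial Lyapunov functions, sum-of-squares, undecidability.

## I. Introduction

A consensus protocol is most useful when it works regardless of how many agents take part and how their links change. Linear averaging has this property under joint connectivity [2]. For nonlinear protocols, one would like a computer to establish it, for instance by the sum-of-squares (SOS) search for Lyapunov functions developed in [3].

Zhang, Wang and Wang [1] proposed such a method for agents that exchange the values of a polynomial coupling function $h$. Their first-order criterion is one polynomial inequality, which involves neither the graphs nor the number of agents. It allows Lyapunov functions of any degree, with the aim of covering couplings that have no quadratic one. We ask what the higher degrees gain, and whether a better criterion could cover every coupling that achieves consensus.

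Several obstructions are known in neighboring settings. Some linear consensus iterations have no common quadratic Lyapunov function [4]. A globally stable polynomial vector field may have no polynomial Lyapunov function, even if it is planar and quadratic [5], [6] or homogeneous [7]. The dimensions and degrees where this occurs under exponential stability are classified in [6]. Stability is undecidable for polynomial vector fields [8], [9] and for switched linear systems [10]. As for network size, linear consensus of high order can become unstable as a network grows [11], and verification of concurrent programs for all numbers of processes is undecidable [12].

These results do not settle our question. A coupling that achieves consensus must make $\dot z=h(\gamma)-h(z)$ converge for every $\gamma$, and must keep convergence in every switching interconnection. The field in [5], for example, is not injective, so it already fails the first requirement.

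For first-order agents, a constant leader and undirected graphs, we obtain three results. First, the criterion of [1] is equivalent to its quadratic case (Theorem 1). Second, we find all pairs of dimension and degree for which consensus in all networks implies a radially unbounded common polynomial Lyapunov function (Theorem 2). Third, in our main result, we turn a Diophantine equation into a coupling that fails in some network, for some leader state, exactly when the equation is solvable (Theorem 3). Every failing network has at least as many followers as the maximum norm of the smallest solution. With one follower, all these couplings give globally asymptotically stable systems with Hurwitz linearization. The resulting undecidability is therefore a network effect and is not inherited from [8], [9].

Some ingredients come from earlier work. Sums of convex functions are standard Lyapunov functions for diffusive networks [13]. One example in Theorem 2 uses the growth argument of [5]. Chen, Jüngel and Zhang [14, Theorem 8.11] showed that a closed orbit of a column of a cross-diffusion matrix excludes an entropy. Lemma 4 below turns a nondegenerate orbit of this kind into an actual periodic motion of a finite network.

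Section II sets up the problem. Section III proves the results, Section IV gives two examples, and Section V concludes.

*Notations:* $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_\infty$ is the maximum norm. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i=\sqrt{-1}$. $Dh$ is the Jacobian, gradients are columns, and $M\succ0$ means symmetric positive definite. When two points are being compared, $\Delta f$ is the difference of the values of $f$ at them. Auxiliary symbols are local to each subsection.

## II. Preliminaries

There are $N$ followers $z_1,\dots,z_N\in\mathbb R^n$ and a leader $z_0\equiv\gamma$. The protocol of [1] gives

$$\dot z_i=\sum_{j=0}^N a_{ij}(t)\big(h(z_j)-h(z_i)\big),\qquad i=1,\dots,N,\tag{1}$$

where $h:\mathbb R^n\to\mathbb R^n$ is polynomial and $a_{ij}=a_{ji}\ge0$. The weighted graph switches among finitely many graphs with a positive dwell time. The topology is *jointly connected* if the edges that are present at arbitrarily late times form a connected graph on $\{0,\dots,N\}$. We write

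$$\mathcal D(z)=\sum_{0\le i<j\le N}a_{ij}|z_i-z_j|^2 .$$

**Definition 1.** The coupling $h$ *achieves consensus for $N$ followers* if, for every $\gamma$, every jointly connected topology and every initial state, the solution of (1) exists for all $t\ge0$ and every $z_i(t)$ tends to $\gamma$. It is a *consensus coupling* if this holds for every $N$.

**Definition 2.** A *polynomial Lyapunov function* for $(N,\gamma)$ is a radially unbounded polynomial $W(z_1,\dots,z_N)$ that is nonincreasing along (1) for every graph.

**Lemma 1.** Along (1), any vectors $u_0,\dots,u_N$ satisfy

$$\sum_{i=1}^N\langle u_i-u_0,\dot z_i\rangle=-\sum_{0\le i<j\le N}a_{ij}\langle u_i-u_j,h(z_i)-h(z_j)\rangle .$$

*Proof:* Substitute (1), add the vanishing terms with $i=0$, and pair $(i,j)$ with $(j,i)$. $\square$

**Lemma 2.** Let $-Dh$ be Hurwitz everywhere, and let the topology be jointly connected. If a solution is bounded on $[0,\infty)$ and $\int_0^\infty\mathcal D(z)\,dt<\infty$, then every $z_i$ tends to $\gamma$.

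*Proof:* The velocities are bounded, the positive weights are bounded below, and the dwell time is positive. Hence the largest value of $|z_i-z_j|$ over the edges present at time $t$ tends to zero.

Let $(c_0,\dots,c_N)$ be a limit point of the solution. For each value $c$ in this list, Lyapunov's equation gives $M_c\succ0$ such that $\langle M_c(\alpha-\beta),h(\alpha)-h(\beta)\rangle\ge0$ on a ball around $c$. Put $E=\sum_i(z_i-c_i)^\top M_{c_i}(z_i-c_i)$.

At late times, while $E$ is small, every present edge has $c_i=c_j$, and Lemma 1 gives $\dot E\le0$. Since $\liminf E=0$, it follows that $E\to0$. Joint connectivity now forces $c_i=c_0=\gamma$ for all $i$. $\square$

In particular, suppose that a block $x$ of coordinates is coupled by the identity map. Lemma 1 gives $\frac{d}{dt}\sum_i|x_i-x_0|^2=-2\mathcal D(x)$. So this block is bounded, $\mathcal D(x)$ is integrable, and $x_i\to x_0$.

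**Lemma 3** (Davis–Putnam–Robinson–Matiyasevich [15]). There is a polynomial $P\in\mathbb Z[\ell,x_1,\dots,x_m]$ for which the recursively enumerable set

$$\mathcal K=\{\ell\in\mathbb N:\ P(\ell,x)=0\text{ for some }x\in\mathbb Z^m\}$$

is undecidable.

## III. Main Results

We examine three classes of certificates in increasing generality: the criterion of [1], all polynomial Lyapunov functions, and all algorithms.

### A. Reduction to the Quadratic Criterion

The following is the hypothesis of [1, Theorem 1].

**Assumption 1.** There are a positive definite, radially unbounded polynomial $V$, a polynomial map $q$ vanishing exactly at $0$, and $\Psi\succ0$ such that, for all $\alpha,\beta,\gamma$,

$$\langle\nabla V(\alpha-\gamma)-\nabla V(\beta-\gamma),h(\alpha)-h(\beta)\rangle\ge\big|\Psi^{1/2}\big(q(\alpha-\gamma)-q(\beta-\gamma)\big)\big|^2.\tag{2}$$

**Theorem 1.** Assumption 1 holds if and only if it holds with $V$ quadratic and $q(z)=z$, that is, if and only if there are $M,Q\succ0$ with

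$$(\alpha-\beta)^\top M\big(h(\alpha)-h(\beta)\big)\ge(\alpha-\beta)^\top Q(\alpha-\beta)\quad\text{for all }\alpha,\beta.\tag{3}$$

If the difference of the two sides of (2) is SOS, the same can be arranged in (3).

*Proof:* Only necessity needs an argument. In (2), put $\alpha=y+tv$, $\beta=y$ and $\gamma=y-x$. Dividing by $t^2$ and letting $t\to0$ gives

$$v^\top\nabla^2V(x)\,Dh(y)\,v\ge|\Psi^{1/2}Dq(x)v|^2 ,\tag{4}$$

in which $x$ and $y$ are independent. Let $M$ and $Q$ be the averages of $\nabla^2V$ and $Dq^\top\Psi Dq$ over the unit ball. Then

$$v^\top M\,Dh(y)\,v\ge v^\top Qv.\tag{5}$$

If $v^\top Qv=0$, the polynomial map $x\mapsto Dq(x)v$ vanishes identically. Then $q(v)=q(0)=0$, so $v=0$. Thus $Q\succ0$.

Next put $H=Dh(0)$, and integrate (4) with $y=0$ along $x=tv$, $0\le t\le1$. Since $\nabla V(0)=0$, Jensen's inequality gives $\langle\nabla V(v),Hv\rangle\ge|\Psi^{1/2}q(v)|^2>0$ for $v\ne0$. Hence $-H$ is Hurwitz. As $MH+H^\top M\succ0$, Lyapunov's theorem gives $M\succ0$. Integrating (5) along the segment from $\beta$ to $\alpha$, with $v=\alpha-\beta$, proves (3).

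The passage from (2) to (3) uses only linear substitutions, positive scalings, limits and averages. The SOS polynomials of bounded degree form a closed convex cone, so each step preserves the SOS property. $\square$

*Remark 1.* Condition (3) is a first-order sentence over the reals. For rational $h$, quantifier elimination [16] therefore decides Assumption 1 for all degrees of $V$ at once.

### B. Existence of Polynomial Lyapunov Functions

The reduction above comes from using one function $V(z-\gamma)$ for all leaders. Definition 2 imposes no such structure.

**Theorem 2.** Let $n,d\ge1$. If $n=1$, $d=1$ or $(n,d)=(2,2)$, then every consensus coupling on $\mathbb R^n$ of degree at most $d$ has a polynomial Lyapunov function of degree at most four, for every $(N,\gamma)$. For every other pair $(n,d)$, some such coupling has no polynomial Lyapunov function for $N=2$ and $\gamma=0$.

*Proof: Step 1: the positive cases.* By Lemma 1, it suffices to find a strongly convex polynomial $\eta$ of degree at most four with $\langle\Delta\nabla\eta,\Delta h\rangle\ge0$, and to take

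$$W=\sum_{i=1}^N\big[\eta(z_i)-\eta(\gamma)-\langle\nabla\eta(\gamma),z_i-\gamma\rangle\big].\tag{6}$$

We use only that $\gamma$ attracts all solutions of $\dot z=h(\gamma)-h(z)$. If $n=1$, then $h$ is increasing, and $\eta=z^2$ works. If $h$ is affine, then $-Dh$ is Hurwitz, and Lyapunov's equation gives a quadratic $\eta$.

Now let $h$ be planar of degree two. It is injective, and $h(\alpha)-h(\beta)=Dh(\frac{\alpha+\beta}2)(\alpha-\beta)$, so $\det Dh$ never vanishes. A saddle or a source is not globally attracting. Hence $\det Dh>0$ and $\operatorname{tr}Dh\ge0$ everywhere.

The trace is affine and nonnegative, so it is constant. The quadratic part of $h$ is therefore $(-C_y,C_x)$ for a cubic form $C(x,y)$. The quadratic part of $\det Dh$ is $C_{xx}C_{yy}-C_{xy}^2$, which must be nonnegative. Rotate the coordinates so that $C(0,1)=0$, and write $C=c_1x^3+c_2x^2y+c_3xy^2$. Nonnegativity at $(0,1)$ gives $c_3=0$, and then at $(1,0)$ it gives $c_2=0$.

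Since $c_1\neq0$ and $\det Dh>0$, the first component of $h$ cannot depend on $y$. Up to an additive constant,

$$h=(ax,\ by+p(x)),\qquad a,b>0,\quad\deg p=2 .$$

Take $\eta=\phi(x)+y^2/2$ with $a\phi''=1+(p')^2/(2b)$. The Cauchy–Schwarz inequality gives $a\,\Delta\phi'\,\Delta x\ge(\Delta x)^2+(\Delta p)^2/(2b)$. Hence $\langle\Delta\nabla\eta,\Delta h\rangle\ge(\Delta x)^2+\frac b2(\Delta y)^2$.

*Step 2: two consensus couplings.* Let $h(x,w)=(x,\mu(x)w)$ with $x\in\mathbb R$, in one of the cases

$$\text{(I)}\quad\mu=1+x^2,\ w\in\mathbb R;\qquad\qquad\text{(II)}\quad\mu=1+\mathrm ix,\ w\in\mathbb C .$$

They have $(n,d)=(2,3)$ and $(3,2)$. In both, $\operatorname{Re}\mu\ge1$ and $-Dh$ is Hurwitz. Moreover,

$$2\langle w_i-w_j,\mu(x_i)w_i-\mu(x_j)w_j\rangle\ge|w_i-w_j|^2-|\mu(x_i)-\mu(x_j)|^2|w_j|^2 .$$

The $x$-block is bounded, so $S=1+\sum_i|w_i-w_0|^2$ satisfies $\dot S\le-\mathcal D(w)+c\,\mathcal D(x)S$ for a constant $c$. By Gronwall's inequality, $S$ is bounded and $\mathcal D(w)$ is integrable. Lemma 2 gives consensus.

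Take now $N=2$ and $\gamma=0$, and write $x=(x_1,x_2)$, $w=(w_1,w_2)$. The single edges $\{0,1\}$ and $\{1,2\}$ give

$$\dot x=-Gx,\qquad\dot w=-G\operatorname{diag}(\mu(x_1),\mu(x_2))\,w,$$

with $G=G_1=\begin{pmatrix}1&0\\0&0\end{pmatrix}$ and $G=G_2=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, respectively. Suppose that $W$ is a polynomial Lyapunov function.

*Step 3: case (I).* Let $\bar W$ be the part of $W$ of highest degree in $w$. This degree is positive. Let $U\ne0$ be the part of $\bar W$ of highest degree in $x$. Both are nonnegative, since $W$ is bounded below. The $w$-equation is linear, so scaling $w$ shows that $\bar W$ is also nonincreasing. The terms of highest degree in $x$ in its derivative give

$$x_1^2w_1\,\partial_{w_1}U\ge0,\qquad(x_1^2w_1-x_2^2w_2)(\partial_{w_1}U-\partial_{w_2}U)\ge0 .\tag{7}$$

At $x=(1,0)$, the first factor in each inequality is $w_1$, which changes sign at $w=(0,1)$. So $\nabla_wU=0$ at this point, and Euler's identity gives $U((1,0),(0,1))=0$.

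Run $G_2$ from $x=(R,0)$, $w=(0,1)$. Then $x=R\xi(t)$ with $\xi=\frac12(1+e^{-2t},1-e^{-2t})$. Also $w_1+w_2=1$ and

$$\dot w_1=-(2+R^2|\xi|^2)\Big(w_1-\frac{1+R^2\xi_2^2}{2+R^2|\xi|^2}\Big).$$

We have $|\xi|^2\ge1/2$, and the time derivative of the fraction is bounded uniformly in $R$. For fixed $t>0$, it follows that $w(t)\to(\xi_2^2,\xi_1^2)/|\xi|^2$ as $R\to\infty$. Divide $\bar W(x(t),w(t))\le\bar W(x(0),w(0))$ by $R^{\deg_xU}$ and pass to the limit. This gives $U(\xi,(\xi_2^2,\xi_1^2))=0$.

By homogeneity, nonnegativity and the first inequality in (7), $U$ vanishes on the open set $\{x_1>x_2>0,\ 0<x_1^2w_1<x_2^2w_2\}$. This contradicts $U\ne0$.

*Step 4: case (II).* Start from $x=(R,-R)$, and alternate $G_2$ for time $2/R$ with $G_1$ for time $\pi/R$. On $[0,t_0]$ we have $x/R=(1,-1)+O(t_0)$. Each period therefore multiplies $w$ by a matrix within $O(t_0+1/R)$ of

$$e^{-\pi\mathrm iG_1}\,e^{-2\mathrm iG_2\operatorname{diag}(1,-1)}=\begin{pmatrix}-1+2\mathrm i&2\mathrm i\\2\mathrm i&1+2\mathrm i\end{pmatrix}.$$

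Its eigenvalues are $\mathrm i(2\pm\sqrt3)$. In the corresponding eigencoordinates $(\omega_+,\omega_-)$, every sufficiently close matrix preserves the cone $|\omega_-|\le|\omega_+|$ and at least doubles $|\omega_+|$ on it. Fix $t_0$ small. Then an initial state of norm $O(R)$ reaches a state of norm at least $e^{cR}$, for some $c>0$ and all large $R$.

On the other hand, $R\mapsto\max\{|z|:W(z)\le\max_{|z'|\le R}W(z')\}$ is a finite semialgebraic function. It therefore grows at most polynomially [16, Section 2.6], a contradiction.

For the remaining pairs $(n,d)$, append coordinates coupled by the identity to (I) or (II). A polynomial Lyapunov function would restrict to one on the invariant subspace where these coordinates vanish. $\square$

### C. Couplings That Fail Only in Large Networks

The couplings (I) and (II) still have short proofs of consensus. We now construct a family that no verification algorithm covers. We first describe how consensus will fail. A nonconstant periodic orbit is *nondegenerate* if $1$ is an algebraically simple Floquet multiplier. Such orbits persist, and stay nondegenerate, under $C^1$-small perturbations.

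**Lemma 4.** Let $g$ be a polynomial coupling. Suppose that, for some vector $d$, the field $c\mapsto Dg(c)d$ has a nondegenerate periodic orbit. Then $g$ fails to achieve consensus for some $N$, under a periodic jointly connected topology with unit weights.

*Proof:* Replace $d$ by a small multiple. By persistence, $X(c)=g(c)-g(c+d)$ then has a nondegenerate periodic orbit. Let $\phi_t$ be the flow of $X$, let $c_*$ lie on the orbit, and let $T_*$ be its period.

Consider two followers joined only to each other, starting at $\alpha$ and $\beta$. Their sum is conserved. Let $\Phi(t;\alpha,\beta)$ be the position of the first at time $t$. For $c$ near the orbit and small $t$, the implicit function theorem solves

$$\Phi(t;c+d,c^+)=c^++d$$

for a smooth map $c^+=\Theta_t(c)=c+tX(c)+O(t^2)$. In time $t$, the pair thus moves from $(c+d,c^+)$ to $(c^++d,c)$.

The map $\Theta_t$ is a consistent one-step method for $X$. So, as $M\to\infty$, the iterate $\Theta_{T/M}^M(c)$ tends to $\phi_T(c)$ uniformly near $(c_*,T_*)$. Restrict $c$ to a hyperplane transverse to the orbit at $c_*$. By nondegeneracy, $(c_*,T_*)$ is a regular zero of $(c,T)\mapsto\phi_T(c)-c$. The stability of the Brouwer degree gives a solution of $\Theta_{T/M}^M(c)=c$ for all large $M$. Fix such an odd $M$, and put $c_j=\Theta_{T/M}^j(c)$ for $j\in\mathbb Z/M\mathbb Z$.

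Place followers $A_j$ at $c_j+d$ and $B_j$ at $c_j$. In round $r=0,\dots,M-1$, join $A_j$ to $B_{j+2r+1}$, for every $j$, for time $T/M$. By induction, after $r$ rounds $A_j$ is at $c_{j+r}+d$ and $B_j$ is at $c_{j-r}$. After $M$ rounds every follower has returned. Since $M$ is odd, every $A_j$ has met every $B_l$.

Put the leader at $c_0$, and add one round whose only edge joins it to $B_0$. Nothing moves in that round. Repeating the schedule gives a jointly connected topology under which $A_0$ returns to $\gamma+d$ forever. $\square$

We now define the couplings. Fix a nonconstant $P\in\mathbb Z[\ell,x_1,\dots,x_m]$. The positive integers $L$, $k$ and $\lambda_0$ will be taken sufficiently large, in this order, and independently of $\ell$. The state is $z=(\xi,v)\in\mathbb R^{5m+7}$, where

$$\xi=(x,r_1,r_2)\in\mathbb R^{m+2},\qquad v=(s,y),\qquad y=(q,p),$$

with $s\in\mathbb R$, $q=(\zeta,w_1,\dots,w_m)\in\mathbb C^{m+1}$ and $p\in\mathbb C^{m+1}$. The block $\xi$ sets the scales

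$$\lambda=\lambda_0(1+\ell^2+|x|^2+r_1^2)^{\deg P},\quad\Lambda=\lambda(1+r_2^2),\quad\kappa=\lambda^{-2},\quad\varepsilon=\lambda^{-15},\quad\delta=\Lambda^{-L}.$$

For large $\lambda_0$ we have $|x|\le\lambda$, $|P(\ell,x)|\le\lambda$, and

$$|P(\ell,x)-P(\ell,x')|\le\tfrac\lambda2\|x-x'\|_\infty\quad\text{if }\|x-x'\|_\infty\le1.\tag{8}$$

Let $f(q)$ be the vector field

$$\dot\zeta=(\mathrm i+1-|\zeta|^2)\zeta,\qquad\dot w_j=\big(\mathrm i(x_j+\operatorname{Re}\zeta)-\kappa\big)w_j+\kappa .\tag{9}$$

The oscillator $w_j$ resonates when $x_j$ is an integer. With $\Pi=\prod_j|w_j|^2$, simultaneous resonance at a zero of $P$ is detected by the sign of

$$\rho_0(q)=2+8\lambda P(\ell,x)^2+\Pi^2-\lambda\Pi+4m\lambda^8(1+|\zeta|^2)(1-|\zeta|^2)^2.\tag{10}$$

Put

$$\psi_0=\langle p,f(q)\rangle,\qquad b=Df(q)^\top p-p,\qquad\rho=\varepsilon\rho_0-\langle f,b\rangle+|b|^2,$$

$$F(y)=(f(q),-p),\qquad Ky=(q+p,\ p-q),$$

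and define

$$g_1(v)=\big(s^3-\delta\psi_0+\delta^2s\rho,\ \ Ky+\delta sF\big),$$

$$g(\xi,v)=|v|^{2k}v+\Lambda^kg_1(v),\qquad h_\ell(\xi,v)=\big(\xi,\ g(\xi,v)\big).\tag{11}$$

We take $k\ge2L+15$ and $k\ge\deg_vg_1$. The factor $\Lambda^k$ clears all denominators, so $h_\ell$ is a polynomial in $(\ell,\xi,v)$ with integer coefficients.

In the next two lemmas, $\ell$ and $\xi$ are fixed. Let $\mathcal B=\{v:|s|\le\Lambda,\ |y|\le\Lambda\}$. Let $\chi(v)=\chi_0(v/\Lambda)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ for $|v|\le2$ and to $0$ for $|v|\ge3$.

**Definition 3.** A smooth function $\Gamma$ on $\mathbb R^{4m+5}$ is *adapted* to the point $v=(s,q,p)$ if the following hold.

1. $\|\nabla^2\Gamma\|\le\Lambda^8$ everywhere.
2. On $\mathcal B$, $\partial_s\Gamma$ equals a smooth function $V$ of $q$ alone, with $|\nabla V|\le\lambda^7$.
3. If $v\in\mathcal B$, then at this point

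$$\rho_0(q)+\langle f(q),\nabla V(q)\rangle\ge1.\tag{12}$$

For such a function we write $\eta_\Gamma=\frac12|v|^2+\delta\chi s\psi_0+\delta\varepsilon\Gamma$.

**Lemma 5.** There is $c=c(\ell,\xi)>0$ with the following property. If $\Gamma$ is adapted to $v$, then $\|\nabla^2\eta_\Gamma-I\|\le1/\Lambda$ everywhere, and for every $v'$,

$$\langle\nabla\eta_\Gamma(v)-\nabla\eta_\Gamma(v'),\,g(\xi,v)-g(\xi,v')\rangle\ge c\,(1+R)^{2k}|v-v'|^2,\tag{13}$$

where $R=\max\{|v|,|v'|\}$.

*Proof:* In this proof, $C$ denotes integers depending only on $m$, and $O(t)$ denotes a quantity of norm at most $\Lambda^Ct$. The polynomials $\psi_0$, $\rho$, $F$ and $g_1$ have degree at most $C$ and coefficients $O(1)$. Hence $\nabla^2\eta_\Gamma=I+O(\delta)$, which proves the first claim for large $L$.

Let $\mu$ be the mean of $|\cdot|^{2k}$ on the segment $[v,v']$. On a quarter of this segment the norm is at least $R/2$, so $\mu\ge4^{-k-1}R^{2k}$. We have $\Delta(|v|^{2k}v)=H\Delta v$ for a symmetric matrix $H$ with spectrum in $[\mu,(2k+1)\mu]$. If $\lambda_0\ge4k+2$, the term $|v|^{2k}v$ therefore contributes at least $\frac\mu2|\Delta v|^2$ to (13).

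Suppose $R\ge\Lambda$. The term $\Lambda^kg_1$ contributes at most $R^{k+C}|\Delta v|^2$ in absolute value. This is at most $\frac\mu4|\Delta v|^2$ if $k>C$ and $\lambda_0\ge4^{k+2}$, and (13) follows.

Suppose $R\le\Lambda$, so that both points lie in $\mathcal B$. Put

$$\psi=\psi_0+\varepsilon V,\qquad a=\delta\,\Delta s,\qquad\nu=s^2+ss'+s'^2\in[0,3\Lambda^2].$$

Pass from $(s,y)$ to $(s',y)$ and then to $(s',y')$. With $\rho$, $F$ and $\nabla\psi$ evaluated at $y$, this gives

$$\Delta\nabla\eta_\Gamma=\big(\Delta s+O(\delta|\Delta y|),\ \ \Delta y+a\nabla\psi+O(\delta|\Delta y|)\big),$$

$$\Delta g_1=\big(\nu\Delta s+\delta[\rho a-\Delta\psi_0+O(\delta|\Delta y|)],\ \ K\Delta y+aF+O(\delta|\Delta y|)\big).$$

Completing the square shows that $\nu\Delta s\,(\Delta s+O(\delta|\Delta y|))\ge-\Lambda^C\delta^2|\Delta y|^2$. Since $|a|\le2\delta\Lambda$, we also have $a\Delta\psi_0=a\langle\nabla\psi_0,\Delta y\rangle+O(\delta|\Delta y|^2)$. Using $\langle\Delta y,K\Delta y\rangle=|\Delta y|^2$, we obtain

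$$\langle\Delta\nabla\eta_\Gamma,\Delta g_1\rangle\ge Aa^2+a\langle E,\Delta y\rangle+|\Delta y|^2-\Lambda^C\delta\,(a^2+|\Delta y|^2),\tag{14}$$

where $A=\rho+\langle F,\nabla\psi\rangle$ and $E=F-\nabla\psi_0+K^\top\nabla\psi$.

Substituting $\nabla\psi_0=(Df^\top p,f)$ gives

$$A=\varepsilon\big(\rho_0+\langle f,\nabla V\rangle\big)+|b|^2,\qquad E=(\varepsilon\nabla V,\ b+\varepsilon\nabla V).$$

Thus $|E|^2\le2|b|^2+3\varepsilon^2\lambda^{14}\le2|b|^2+\varepsilon$, and (12) gives $A\ge\frac12|E|^2+\frac\varepsilon2$. The first three terms on the right of (14) therefore sum to at least $\frac\varepsilon2a^2+\frac12|\Delta y|^2$. For large $L$ we have $\Lambda^C\delta\le\varepsilon/4$. Hence $\langle\Delta\nabla\eta_\Gamma,\Delta g_1\rangle\ge\frac14\varepsilon\delta^2|\Delta v|^2$, which proves (13). $\square$

Inequality (12) is needed only at points occupied by followers. Away from the integer zeros of $P$, one function $V$ will satisfy it everywhere. Near a zero, we let $V$ depend on the positions of the followers, which works as long as there are not too many of them.

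**Lemma 6.** Let $\bar x\in\mathbb Z^m$ be obtained by rounding each coordinate of $x$ to a nearest integer, and fix $v_0$. Suppose that $P(\ell,\bar x)\ne0$ or $N\le\lambda$. Then there are a bounded smooth function $\Xi(Z)$ of $Z=(v_1,\dots,v_N)$ and functions $\Gamma_Z$ such that:

- $\Gamma_Z$ is adapted to each of $v_1,\dots,v_N$;
- $\nabla_{v_i}\Xi=\nabla\Gamma_Z(v_i)$ for $i=1,\dots,N$;
- $\nabla\Gamma_Z(v_0)$ does not depend on $Z$.

*Proof: Case 1: $P(\ell,\bar x)\ne0$.* Define

$$\begin{aligned}w_j^*(\zeta)&=\kappa\int_0^\infty e^{(\mathrm ix_j-\kappa)t+\mathrm i\operatorname{Im}(\zeta-\zeta e^{-\mathrm it})}\,dt\\&=\frac{\kappa}{1-e^{2\pi(\mathrm ix_j-\kappa)}}\int_0^{2\pi}e^{(\mathrm ix_j-\kappa)t+\mathrm i\operatorname{Im}(\zeta-\zeta e^{-\mathrm it})}\,dt .\end{aligned}\tag{15}$$

This function solves the $w_j$-equation in (9) when $\dot\zeta=\mathrm i\zeta$. By the first formula, $w_j^*$ and its first two derivatives are bounded by $1$, $2$ and $4$. The denominator in the second formula has modulus at least $2e^{-\pi\kappa}|\sin\pi x_j|\ge\pi|x_j-\bar x_j|$, since $\kappa$ is small. Hence

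$$|x_j-\bar x_j|\,|w_j^*|\le2\kappa.\tag{16}$$

Put $U=\sum_j|w_j-w_j^*(\zeta)|^2$ and $V=-\lambda^6\log(1+U)$. Along (9),

$$\dot U\le-2\kappa U+4\sqrt{mU}\,|\zeta|\,\big|1-|\zeta|^2\big|\le-\kappa U+4m\kappa^{-1}|\zeta|^2(1-|\zeta|^2)^2 .$$

Consequently,

$$\rho_0+\langle f,\nabla V\rangle\ge2+8\lambda P(\ell,x)^2+\Pi^2-\lambda\Pi+\lambda^4\frac U{1+U}.$$

If $U\ge\lambda^{-2}$, the last term is at least $\lambda^2/2$, whereas $\Pi^2-\lambda\Pi\ge-\lambda^2/4$. So (12) holds.

If $U<\lambda^{-2}$, then $|w_j|\le|w_j^*|+1/\lambda$, and $\Pi\le(1+1/\lambda)^{2m}\le2$. When $|P(\ell,x)|\ge1/2$, we have $8\lambda P(\ell,x)^2\ge\lambda\Pi$, and (12) holds. Otherwise, (8) and $|P(\ell,\bar x)|\ge1$ give $|x_j-\bar x_j|\ge1/\lambda$ for some $j$. By (16), $|w_j|\le3/\lambda$. Then $\lambda\Pi\le18/\lambda\le1$, and (12) holds again.

The first two derivatives of $V$ are at most $C\lambda^6$, with $C$ depending only on $m$. The Hessian of $\Gamma=\chi sV$ is at most $C\lambda^6\Lambda$. For large $\lambda_0$, $\Gamma$ is thus adapted to every point. Take $\Gamma_Z=\Gamma$ and $\Xi=\sum_i\Gamma(v_i)$.

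*Case 2: $N\le\lambda$.* Let $\theta$ be the argument of $\zeta$, measured from a ray that contains the $\zeta$-component of $v_0$. Put

$$\varphi=\theta-\sin\theta,\qquad S(t)=2\sum_{j=1}^N\Big(1-\frac j{N+1}\Big)\frac{\sin jt}j .$$

Since $1+S'$ is the Fejér kernel, $S'\ge-1$ and $S'(0)=N$. Also $|S|,|S'|\le N$ and $|S''|\le N^2$.

Let $\tilde\chi=\chi(v)\beta(|\zeta|)$, where $\beta$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define the smooth, compactly supported functions

$$\Gamma_1(v)=\lambda^2\tilde\chi(v)\,s\,[\sin\theta+NS(\varphi)],$$

$$\Gamma_2(v,\hat v)=\lambda^2\tilde\chi(v)\tilde\chi(\hat v)\,(s-\hat s)\,[S(\varphi-\hat\varphi)-S(\varphi)+S(\hat\varphi)],$$

and put

$$\Xi=\sum_{i=1}^N\Gamma_1(v_i)+\frac12\sum_{i,l=1}^N\Gamma_2(v_i,v_l),\qquad\Gamma_Z=\Gamma_1+\sum_{l=1}^N\Gamma_2(\cdot,v_l).$$

Since $S$ is odd, $\Gamma_2$ is symmetric, and so $\nabla_{v_i}\Xi=\nabla\Gamma_Z(v_i)$. The bracket in $\Gamma_2$ and its $\theta$-derivative vanish at $\theta=0$, and $\tilde\chi$ vanishes near $\zeta=0$. Hence $\nabla\Gamma_Z(v_0)=\nabla\Gamma_1(v_0)$.

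On $\mathcal B$, with subscripts denoting values at $v_l$,

$$V=\partial_s\Gamma_Z=\lambda^2\beta(|\zeta|)\Big\{\sin\theta+\sum_{l=1}^N\big[\tilde\chi_lS(\varphi-\varphi_l)+(1-\tilde\chi_l)S(\varphi)+\tilde\chi_lS(\varphi_l)\big]\Big\}.$$

As $N\le\lambda$, we have $|\nabla V|\le C\lambda^2N^2\le\lambda^7$ and $\|\nabla^2\Gamma_Z\|\le C\lambda^2N^3\Lambda\le\Lambda^8$.

It remains to check (12) at $v_i\in\mathcal B$. If $|\zeta_i|\le1/2$, then $\rho_0\ge2\lambda^8-\lambda^2/4$. Since $V$ depends only on $\zeta$ and $|\dot\zeta|\le1$, we have $|\langle f,\nabla V\rangle|\le\lambda^7$, and (12) holds.

If $|\zeta_i|>1/2$, then $\tilde\chi_i=1$. Since $\dot\theta=1$ along (9),

$$\langle f,\nabla V\rangle=\lambda^2\Big\{\cos\theta_i+(1-\cos\theta_i)\sum_{l=1}^N\big[\tilde\chi_lS'(\varphi_i-\varphi_l)+(1-\tilde\chi_l)S'(\varphi_i)\big]\Big\}.$$

The term $l=i$ equals $N$, and each other term is at least $-1$. So the sum is at least $1$, and $\langle f,\nabla V\rangle\ge\lambda^2$. Together with $\rho_0\ge2-\lambda^2/4$, this gives (12). $\square$

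**Theorem 3.** Let $P\in\mathbb Z[\ell,x_1,\dots,x_m]$ be nonconstant, and let $N_0\ge1$. For suitable $L,k,\lambda_0$, the couplings $h_\ell$ on $\mathbb R^{5m+7}$ defined in (11) have the following properties for every $\ell\in\mathbb N$.

(a) $-Dh_\ell$ is Hurwitz everywhere.

(b) $h_\ell$ achieves consensus for $N$ followers if $N\le N_0$, or if $P(\ell,\cdot)$ has no integer zero with $\|x\|_\infty\le N$.

(c) If $P(\ell,\cdot)$ has an integer zero, then $h_\ell$ fails to achieve consensus for some $N$, under a periodic jointly connected topology with unit weights.

*Proof:* In addition to the earlier requirements, take $\lambda_0\ge N_0$.

(a) Lemma 6 with $N=1$ gives a function adapted to any prescribed $v$. Letting $v'\to v$ in (13) shows that $\nabla^2\eta_\Gamma\,D_vg$ has positive definite symmetric part. Since $\nabla^2\eta_\Gamma\succ0$, the matrix $-D_vg$ is Hurwitz. Finally, $Dh_\ell$ is block triangular with diagonal blocks $I$ and $D_vg$.

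(b) Let the leader be $(\xi_0,v_0)$. The $\xi$-block is coupled by the identity, so $\xi_i\to\xi_0$ and $\mathcal D(\xi)$ is integrable. For a pair of nodes, put $R=\max\{|v_i|,|v_j|\}$ and $\Delta g=g(\xi_i,v_i)-g(\xi_j,v_j)$. The constants $C_1,C_2,C_3$ below may depend on the solution.

Since $\deg_vg_1\le k$,

$$\langle\Delta v,\Delta g\rangle\ge4^{-k-1}R^{2k}|\Delta v|^2-C_1(1+R)^k|\Delta v|,$$

and the right side is bounded below. By Lemma 1, $\sum_i|v_i-v_0|^2$ grows at most linearly. So the solution exists for all $t\ge0$.

Lemma 6 applies at $\xi_0$. Indeed, if $P(\ell,\bar x)=0$, then by hypothesis either $N\le N_0\le\lambda$, or $\|\bar x\|_\infty\ge N+1$ and $\lambda\ge|x|\ge N$. With all scales evaluated at $\xi_0$, put $u_i=\nabla\eta_{\Gamma_Z}(v_i)$ for $i=0,\dots,N$. The vector $u_0$ is constant. The function

$$W=\sum_{i=1}^N\Big[\tfrac12|v_i|^2+\delta\,(\chi s\psi_0)(v_i)-\langle u_0,v_i\rangle\Big]+\delta\varepsilon\,\Xi(Z)$$

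is radially unbounded and satisfies $\nabla_{v_i}W=u_i-u_0$.

The difference $g(\xi,v)-g(\xi_0,v)$ has degree at most $k$ in $v$ and vanishes at $\xi=\xi_0$. Hence $\Delta g$ differs from $g(\xi_0,v_i)-g(\xi_0,v_j)$ by at most

$$C_2(1+R)^k\big(|\xi_i-\xi_0|\,|\Delta v|+|\Delta\xi|\big).$$

Every edge has a follower at one end, so (13) applies to it. Also $|u_i-u_j|\le2|\Delta v|$. At all late times, Young's inequality then gives $\langle u_i-u_j,\Delta g\rangle\ge\frac c2|\Delta v|^2-C_3|\Delta\xi|^2$. By Lemma 1,

$$\dot W\le-\tfrac c2\,\mathcal D(v)+C_3\,\mathcal D(\xi).$$

Thus the solution is bounded and $\mathcal D(v)$ is integrable. Part (a) and Lemma 2 give consensus.

(c) Let $x$ be an integer zero. The field (9) has the $2\pi$-periodic orbit $\zeta=e^{\mathrm it}$, $w_j=w_j^*(\zeta)$. As $r_1\to\infty$, we have $\kappa\to0$. By (15), uniformly on this orbit,

$$|w_j^*|\to\frac1{2\pi}\Big|\int_0^{2\pi}e^{\mathrm i(x_jt+\sin t)}\,dt\Big|=J_{|x_j|}(1).$$

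This Bessel value is positive, because its power series alternates with strictly decreasing terms. So $\Pi\le1$ stays bounded away from zero while $\lambda\to\infty$. Fix $r_1$ so large that $\rho_0=2+\Pi^2-\lambda\Pi<0$ on the whole orbit.

Consider the system

$$\dot\sigma=3\sigma^2+\rho(q,p),\qquad\dot q=f(q),\qquad\dot p=-p .\tag{17}$$

Over the orbit, with $p=0$, the first equation is $\dot\sigma=3\sigma^2+\varepsilon\rho_0$. For large $\sigma_0$, it points strictly inward at both ends of $[-\sigma_0,0]$. It therefore has a negative $2\pi$-periodic solution. The system is triangular, so the Floquet multipliers of the resulting orbit of (17) are a simple $1$ and numbers of modulus $e^{-4\pi}$, $e^{-2\pi\kappa}$, $e^{-2\pi}$ and $\exp(6\int_0^{2\pi}\sigma\,dt)<1$. The orbit is nondegenerate.

System (17) does not depend on $r_2$. In the coordinates $(\sigma,y)=(s/\delta,y)$, the vector field $(\delta\Lambda^k)^{-1}\partial_sg$ differs from (17) by a term whose $C^1$ norm on a fixed compact set is at most a constant times $\Lambda^{2L-k}$. This tends to zero as $r_2\to\infty$. For large $r_2$, the field $\partial_sg(\xi,\cdot)$ thus has a nondegenerate periodic orbit. Give the leader and all followers this value of $\xi$, which then stays constant, and apply Lemma 4 to $g(\xi,\cdot)$. $\square$

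**Proposition 1.** Take $P$ from Lemma 3, and let $h_\ell$ be given by Theorem 3. These couplings have fixed dimension and bounded degree, and the following hold.

1. No algorithm decides whether $h_\ell$ is a consensus coupling.
2. Suppose that an algorithm, which need not always halt, accepts only consensus couplings. Then for infinitely many $\ell$, $h_\ell$ is a consensus coupling that it does not accept.
3. For every total computable function $B$ of the coefficients, some $h_\ell$ achieves consensus for every $N\le B(h_\ell)$ but fails for a larger $N$.

*Proof:* By Theorem 3, $h_\ell$ is a consensus coupling exactly when $\ell\notin\mathcal K$. This proves the first claim. If the second were false, the complement of $\mathcal K$ would be recursively enumerable, and $\mathcal K$ would be decidable. If the third were false, then by (b) and (c), every $\ell\in\mathcal K$ would have a zero with $\|x\|_\infty\le B(h_\ell)$. A finite search would then decide $\mathcal K$. $\square$

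*Remark 2.* Our convergence proofs allow arbitrarily long connectivity intervals, while our failures use fixed or periodic topologies. All results therefore remain true if the lengths of these intervals are required to be uniformly bounded.

## IV. Examples

*Example 1.* The numerical example in [1] imposes (2) on the velocity coupling

$$h(v)=\begin{pmatrix}9.5154v_1^3+1.7914v_1v_2^2+6.0926v_1\\9.4734v_2^3+1.6446v_1^2v_2+5.5437v_2\end{pmatrix}$$

and reports a quartic $V$. The symmetric part of $Dh-5I$ has diagonal entries at least $28v_1^2$ and $28v_2^2$, and off-diagonal entry $3.436v_1v_2$. It is positive semidefinite, so (3) holds with $M=I$ and $Q=5I$, in agreement with Theorem 1. That example is of second order, and it also imposes an equality that ties $\deg V$ to the degree of the position coupling. It is this equality, and not (2), that excludes a quadratic $V$ there.

*Example 2.* The form (6) does go beyond Assumption 1. Let $h(x,y)=(x,\ y+x^2)$, and let $e_1,e_2$ be the coordinate vectors. If (5) held at every point, the rank-one matrix $Me_2e_1^\top$ would be skew-symmetric, which is impossible. So Assumption 1 fails at every degree. However, $\eta=\frac12x^2+\frac16x^4+\frac12y^2$ gives the SOS identity

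$$\langle\Delta\nabla\eta,\Delta h\rangle=(\Delta x)^2+\tfrac16(\Delta x)^4+\tfrac12(\Delta y)^2+\tfrac12\big(\Delta y+\Delta(x^2)\big)^2 .$$

By Lemmas 1 and 2, $h$ is a consensus coupling. The left side is linear in $\eta$, so certificates of this form can also be sought by semidefinite programming.

## V. Conclusion

For first-order agents on undirected, jointly connected graphs, raising the degree in the criterion of [1] certifies no new coupling. The form (6) does certify new ones, and it provides a Lyapunov function for every scalar, affine or planar quadratic consensus coupling. In every other class given by dimension and degree, some consensus coupling has no radially unbounded common polynomial Lyapunov function. In a fixed large dimension and degree, no sound algorithm certifies all consensus couplings, and testing networks up to a computable size does not suffice.

The undecidability result quantifies over all network sizes and leader states. It leaves open the smallest dimension in which undecidability occurs, and in particular whether planar consensus couplings can be recognized by an algorithm.
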